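# Distributed Controller Design with Non-Quadratic Clique-Wise Lyapunov Functions: When Sparse Linear Designs Are Lossless

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Fushimi, and Sakurama design distributed state feedback for linear plants by seeking a gain and a quadratic Lyapunov function that both have the sparsity of the communication graph. This study asks what is gained by admitting continuous nonlinear static distributed laws and arbitrary $C^1$ sums of clique functions. On any graph, generalizing only one of the two gains nothing. For sums of node functions, generalizing both gains nothing either, so the block-diagonal linear matrix inequality (LMI) is necessary and sufficient. These statements hold for stabilization and at every $H_\infty$ level. For overlapping cliques, we construct plants that have an exponentially stabilizing nonlinear design with a clique-wise Lyapunov function, but no stabilizing static linear distributed gain. Consequently, on a connected network with at least seven states, linear gains and sparse quadratic Lyapunov functions are lossless for all plants if and only if the graph is complete. Five connected graphs with at most six scalar nodes remain undecided.

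## I. Introduction

A sparsity constraint on a feedback gain destroys the usual convex formulation of stabilization. The standard remedy is a block-diagonal Lyapunov matrix [4], [5]. To reduce its conservatism, Watanabe, Fushimi, and Sakurama [1] let the Lyapunov matrix share the sparsity of the gain. They characterize the resulting gains by a matrix inequality that is exact on chordal graphs; see [2] for discrete time.

Their class is motivated by gradient-flow control, where the potentials with a distributed gradient are the sums of functions of cliques [3]. However, [1] keeps only the quadratic members of this class, and only linear laws. Every refinement of its convex relaxations inherits these two restrictions. This study determines when they cost something.

Earlier work does not answer this question. The results on structured LMIs in [4]–[6] concern linear gains, and their certificates are quadratic. Separable non-quadratic certificates are studied in [7], [8], but we know of no converse that reduces them to an LMI. Nonlinear decentralized laws have long been known to lower costs [9], [10], and the stability of a continuous piecewise linear system can differ from that of its pieces [11]. Such examples do not supply a Lyapunov function with a prescribed sparsity, which is the main difficulty here.

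We make three contributions.

a) We prove three limits on improvement, valid on every graph and also for $H_\infty$ control. A linear gain with any clique-wise Lyapunov function has a sparse quadratic one. A nonlinear law with a quadratic Lyapunov function can be replaced by a linear law. A nonlinear law with a separable Lyapunov function exists only if the block-diagonal LMI is feasible.

b) We show that removing both restrictions does help as soon as one component of the network is incomplete, apart from five small components that we leave open. One scalar input suffices, and the subsystem dimensions are arbitrary.

c) On every tree with at least five scalar nodes, the improvement occurs on an open set of state matrices. The Lyapunov function can be strongly convex, with Hessian arbitrarily close to $2I$ almost everywhere.

The second statement in a) is a version of the optimality of linear decisions in static quadratic teams, due to Radner [12] and, in minimax form, to Gattami, Bernhardsson, and Rantzer [13]. Our averaging lemma builds on that idea and on statistical linearization. The examples use Lur'e–Postnikov terms, averaging, singular perturbation, and backstepping, which are classical [14]. To our knowledge, the other two statements in a), together with b) and c), are new.

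Section II states the problem, and Section III prepares three lemmas. Section IV gives the main results. Section V constructs the two examples on which they rest, and Section VI concludes.

*Notations.* The Euclidean norm is $|\cdot|$, and $\mathrm{He}(X)=X+X^\top$. The complete bipartite graph with sides of sizes $a,b$ is $K_{a,b}$. We fix a smooth probability density $\varphi$ supported in the unit ball, and call $f_\delta(x)=\int f(x-\delta a)\varphi(a)\,da$ a mollification of $f$. For $\Lambda>1$, a function $U$ is *$\Lambda$-quadratic* if $U(\Lambda x)=\Lambda^2U(x)$ for all $x$.

## II. Problem statement

### A. Target system

A *network* is an undirected graph $\mathcal G$ on $\{1,\dots,N\}$ together with dimensions $n_i\ge1$. Put $n=\sum_i n_i$. The plant is

$$\dot x=Ax+Bu,\qquad x_i,u_i\in\mathbb R^{n_i}. \tag{1}$$

As in [1], the matrices $A,B\in\mathbb R^{n\times n}$ are arbitrary. Let $\mathcal N_i$ consist of $i$ and its neighbors, and let

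$$\mathcal S=\{K\in\mathbb R^{n\times n}:K_{ij}=O\text{ for }j\notin\mathcal N_i\}.$$

A law $u=\kappa(x)$ is *distributed* if it is continuous, $\kappa(0)=0$, and each $\kappa_i$ depends only on $x_{\mathcal N_i}$. A function is *clique-wise* if it equals $\sum_kV_k(x_{\mathcal C_k})$ for cliques $\mathcal C_k$ and $C^1$ functions $V_k$. It is *separable* if every $\mathcal C_k$ is a single node.

### B. Target problem

The design problem of [1] is the following.

*Problem 1.* Find $K\in\mathcal S$ and $P\in\mathcal S$ with $P\succ O$ and $\mathrm{He}(P(A+BK))\prec O$.

Let $\mathcal K_{\mathcal S}$ be the set of gains that occur in its solutions. The block-diagonal LMI is

$$Q=\mathrm{blkdiag}(Q_1,\dots,Q_N)\succ O,\quad Z\in\mathcal S,\quad \mathrm{He}(AQ+BZ)\prec O. \tag{2}$$

It yields the solution $P=Q^{-1}$, $K=ZQ^{-1}$. We compare Problem 1 with its nonlinear counterpart.

*Problem 2.* On some neighborhood of the origin, find a distributed law $\kappa$ and a clique-wise function $V$ with $V(0)=0$ such that

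$$V(x)>0,\qquad \dot V(x):=\nabla V(x)^\top(Ax+B\kappa(x))<0\qquad(x\ne0). \tag{3}$$

A solution is *regular* if it is defined on $\mathbb R^n$, the law $\kappa$ is globally Lipschitz, and there are $c_1,c_2>0$ with

$$c_1|x|^2\le V\le c_2|x|^2,\qquad |\nabla V|\le c_2|x|,\qquad \dot V\le-c_1|x|^2. \tag{4}$$

A regular solution gives global exponential stability. Every solution of Problem 1 gives one, with $V=x^\top Px$.

We call a network *lossless* if, for every plant on it, solvability of Problem 2 implies solvability of Problem 1.

## III. Preliminaries

The three lemmas below are proved in the Appendix.

*a) Graph theory.* The *coordinate graph* $\hat{\mathcal G}$ has the $n$ scalar state coordinates as its vertices. Two coordinates are adjacent if they belong to the same node or to adjacent nodes. Replacing the network by $\hat{\mathcal G}$ with scalar nodes changes neither Problem 1 nor Problem 2. We call $K_{1,2}$, $K_{1,3}$, $K_{2,2}$, $K_{2,3}$, and $K_{3,3}$ *exceptional*.

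**Lemma 1.** A connected graph that is neither complete nor exceptional contains one of the following:

(i) an induced path on four vertices;

(ii) a triangle $\{1,2,3\}$ and a fourth vertex $0$ adjacent to $1$ but not to $3$;

(iii) an induced $K_{1,4}$.

*b) Averaging over ellipsoids.* The next lemma linearizes a map while preserving its structure. It needs no differentiability at the origin.

**Lemma 2.** Let $\Theta(a,b)$ be a quadratic form that is convex in $b$. Let $\mathcal L$ be a closed convex set of matrices. Let $f$ be bounded and measurable on an open ball $\Omega$ centered at $0$. Suppose that

(i) the Jacobians of the mollifications of $f$ lie in $\mathcal L$ wherever they are defined;

(ii) $\Theta(a,f(a))$ has a negative supremum on each compact subset of $\Omega\setminus\{0\}$.

Then some $J\in\mathcal L$ satisfies $\Theta(a,Ja)<0$ for all $a\neq0$.

*c) Plants with one input.* Fix a vertex $0$ of $\hat{\mathcal G}$, with coordinate $x_0$, and a vector $\chi$ of some other coordinates. Let $\sigma$ be a nonzero multiple of an entry of $\chi$ adjacent to $0$. Consider a *core system*

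$$\dot\chi=A_c\chi+bv,\qquad v\in\mathbb R,$$

and the following conditions, for some $\Lambda>1$.

- **(C1)** No $\ell$ supported on the neighbors of $0$ makes $A_c+b\ell^\top$ Hurwitz.
- **(C2)** There are a globally Lipschitz $k$ with $k(\Lambda\sigma)=\Lambda k(\sigma)$ and a clique-wise, positive definite, $\Lambda$-quadratic $U(\chi)$ such that $\dot U<0$ for $\chi\ne0$ under $v=k(\sigma)$.
- **(C3)** There is a $\Lambda$-quadratic $R_0(x_0,\sigma)\ge0$ with globally Lipschitz gradient such that $R_0$ and $\partial R_0/\partial x_0$ each vanish exactly on $\{x_0=k(\sigma)\}$.

**Lemma 3.** Suppose (C1)–(C3), and let $\dot x_j=-x_j$ for every coordinate outside $(x_0,\chi)$.

(a) For the plant with $v=x_0$ and $\dot x_0=u_0$, we have $\mathcal K_{\mathcal S}=\emptyset$. For all large $g$, the pair $V=U+R_0+\sum_jx_j^2$, $\kappa=-gB^\top\nabla V$ is a regular solution of Problem 2.

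(b) For the plant with $v=u_0$ and $\dot x_0=-x_0$, no $K\in\mathcal S$ is stabilizing, but Problem 2 has a regular solution.

## IV. Main results

### A. Generalizations that gain nothing

**Theorem 1.** On any network, let $(\kappa,V)$ solve Problem 2.

(a) If $\kappa(x)=Kx$, then $K\in\mathcal K_{\mathcal S}$.

(b) If $V(x)=x^\top Px$, then Problem 1 has a solution with the same $P$.

(c) If $V$ is separable, then the LMI (2) is feasible.

*Proof.* (a) Apply Lemma 2 to $f=\frac12\nabla V$ and $\Theta(x,p)=2p^\top(A+BK)x$. Mollifications of $V$ are clique-wise, so we may take for $\mathcal L$ the symmetric matrices in $\mathcal S$. We obtain a symmetric $P\in\mathcal S$ with $\mathrm{He}(P(A+BK))\prec O$. By (3), $A+BK$ is Hurwitz, and hence $P\succ O$.

(b) Apply Lemma 2 to $f=\kappa$, $\Theta(x,u)=2x^\top P(Ax+Bu)$, and $\mathcal L=\mathcal S$.

(c) Write $V=\sum_iV_i(x_i)$ with $V_i(0)=0$, so that each $V_i$ is positive definite. Choose $\varrho>0$ such that the product of the balls $|x_i|\le\varrho$ lies in the interior of the neighborhood in Problem 2. Define the convex functions

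$$W_i(p_i)=\max_{|x_i|\le\varrho}\big\{p_i^\top x_i-\tfrac12V_i(x_i)\big\}.$$

Let $X_i(p_i)$ be a maximizer, and put $X=(X_1,\dots,X_N)$. A maximizer is a subgradient of $W_i$, so $X_i=\nabla W_i$ almost everywhere. The mollifications of $X$ therefore have block-diagonal positive semidefinite Jacobians. Since $\kappa_i(X(p))$ depends only on $p_{\mathcal N_i}$, the mollifications of $\kappa\circ X$ have Jacobians in $\mathcal S$.

For small $p_i$, the maximized expression is negative on $|x_i|=\varrho$ and zero at $x_i=0$. The maximizers are then interior, which gives $\nabla V(X(p))=2p$. Put

$$f(p)=\big(X(p),\kappa(X(p))\big),\qquad \Theta(p,(x,u))=2p^\top(Ax+Bu).$$

Then $\Theta(p,f(p))=\dot V(X(p))$ on a small ball. If $p$ stays away from $0$, so does $X(p)$, because $\nabla V$ is continuous and $\nabla V(0)=0$. Thus condition (ii) of Lemma 2 holds.

The lemma gives a block-diagonal $Q\succeq O$ and a $Z\in\mathcal S$ with $\mathrm{He}(AQ+BZ)\prec O$. Adding a small positive multiple of $I$ to $Q$ yields (2). ∎

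By part (a), any exact description of $\mathcal K_{\mathcal S}$, such as that of [1, Theorem 1] for chordal graphs, remains exact when all clique-wise Lyapunov functions are admitted. Part (c) has the following consequence.

**Corollary 1.** A network is lossless if all components of $\mathcal G$ are complete.

*Proof.* Merge each component into one node. This leaves both problems unchanged and makes every clique-wise function separable. Apply Theorem 1(c). ∎

### B. Networks on which nonlinear designs gain

**Theorem 2.** Suppose that some component of $\hat{\mathcal G}$ is neither complete nor exceptional.

(a) There is a plant, with $B$ diagonal and of rank one, for which Problem 1 has no solution and Problem 2 has a regular solution with $\kappa=-gB^\top\nabla V$, $g>0$.

(b) There is a plant, with $B$ of rank one, that no $K\in\mathcal S$ stabilizes and for which Problem 2 has a regular solution.

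*Proof.* By Lemma 3, it suffices to find a core system satisfying (C1)–(C3) in each case of Lemma 1. We use Propositions 1 and 2, which are proved in Section V.

In case (i), take the core of Proposition 1 and place $x_0,\sigma,q,p$ along the path in this order. The function $U$ uses only the edges $\{\sigma,q\}$ and $\{q,p\}$. The only core coordinate adjacent to $0$ is $\sigma$.

In case (ii), take the same core and place $\sigma,r,p$ at the vertices $1,2,3$. Every $C^1$ function of these coordinates is clique-wise. The core coordinates adjacent to $0$ are $\sigma$ and possibly $r$.

In case (iii), let $0$ be a leaf of the star. Place the core of Proposition 2 on the other four vertices, with $\chi_1$ at the center. ∎

Part (b) also defeats every method that seeks a static linear gain with a dense Lyapunov matrix.

The exceptional graphs have at most six vertices and no triangle. If $\mathcal G$ is connected and incomplete and some $n_i\ge2$, then $\hat{\mathcal G}$ has a triangle. We therefore obtain a dichotomy.

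**Corollary 2.** Let $\mathcal G$ be connected. Suppose that $n\ge7$ or that some $n_i\ge2$. Then the network is lossless if and only if $\mathcal G$ is complete.

On many sparse graphs, a very small departure from a quadratic function is enough.

**Theorem 3.** Suppose that five vertices of $\hat{\mathcal G}$ induce a connected graph in which one vertex, called $0$, has degree one.

(a) There is a plant as in Theorem 2(a) with the following property. For each $\varepsilon_0>0$, the function $V$ can be chosen so that $\nabla V(x)-2x$ is globally $\varepsilon_0$-Lipschitz.

(b) Suppose also that $0$ has degree one in all of $\hat{\mathcal G}$. Then each such solution, with $B$ fixed, remains a regular solution on a nonempty open set of state matrices for which Problem 1 has no solution.

*Proof.* (a) Place the core of Proposition 2 on a spanning tree of the other four vertices, with $\chi_1$ adjacent to $0$. Apply Lemma 3(a). The plant does not depend on the parameter $\varepsilon$ of Proposition 2, and the gradient of $V-|x|^2$ has Lipschitz constant $O(\varepsilon)$.

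(b) By (4), the solution remains regular for all $A'$ in an open neighborhood of $A$. Choose $a>0$ such that $A+aI$ lies in this neighborhood. Suppose that Problem 1 is solvable along a sequence $A_j\to A+aI$.

Let $*$ denote the coordinates other than $0$, and let $e_1$ select $\chi_1$. By (16) in the Appendix, there are scalars $k_j$ for which $(A_j)_{**}+9k_j(A_j)_{*0}e_1^\top$ is Hurwitz. Its characteristic polynomial has the form $\alpha_j-k_j\beta_j$. With $\alpha,\beta$ from (12), we have

$$\alpha_j(\lambda)\to\alpha(\lambda-a)(\lambda+1-a)^{n-5},\qquad \beta_j(\lambda)\to\beta(\lambda-a)(\lambda+1-a)^{n-5}.$$

If a subsequence of $k_j$ converges to some $k_\infty$, then all roots of $\alpha-k_\infty\beta$ have real part at most $-a$. This contradicts Proposition 2.

Otherwise $|k_j|\to\infty$, and the Hurwitz polynomials $\beta_j-\alpha_j/k_j$ converge to the second limit. That limit has a root in the open right half-plane, because $\beta$ does, as shown after (12). This contradicts Rouché's theorem. Hence Problem 1 is unsolvable on a neighborhood of $A+aI$. ∎

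With scalar nodes, part (a) covers rings with $N\ge6$ and wheels with $N\ge7$, including the two 32-node test graphs of [1]. Part (b) covers all trees with $N\ge5$. For $\varepsilon_0<2$, the function $V$ is strongly convex.

### C. $H_\infty$ control

Add a disturbance term $B_ww$ to (1), and let $y=Cx+Du+D_ww$. For $\gamma>0$, define

$$\Theta_\gamma(x,p,u,w)=2p^\top(Ax+Bu+B_ww)+\gamma^{-1}|Cx+Du+D_ww|^2-\gamma|w|^2.$$

A solution of Problem 2 has *level $\gamma$* if

$$\Theta_\gamma\big(x,\tfrac12\nabla V(x),\kappa(x),w\big)<0\quad\text{for all small }(x,w)\ne0. \tag{5}$$

For $\kappa=Kx$ and $V=x^\top Px$, a Schur complement turns (5) into the bounded real inequality used in [1].

**Theorem 4.** If the solution in Theorem 1 has level $\gamma$, then the linear gain and quadratic function obtained in each of (a)–(c) can be chosen to have level $\gamma$. For the plants of Theorem 2 and any $B_w,C,D,D_w$, Problem 2 attains a finite level, whereas Problem 1 attains none.

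*Proof.* The form $\Theta_\gamma$ is affine in $p$ and convex in $(x,u)$. Repeat the three applications of Lemma 2 with $\Theta_\gamma$ and the same maps $f$. The independent variable is now $(x,w)$ in (a) and (b), and $(p,w)$ in (c). The maps do not depend on $w$, so we require the corresponding columns of the matrices in $\mathcal L$ to vanish.

In (c), after making $Q$ positive definite as before, we get $\Theta_\gamma(Qp,p,Zp,w)<0$ for all $(p,w)\ne0$. The substitution $p=Q^{-1}x$ gives (5).

For the last claim, (4) and the Lipschitz bound on $\kappa$ show that the left side of (5) is at most

$$-c_1|x|^2+O(|x||w|)+\gamma^{-1}O(|x|^2+|w|^2)-\gamma|w|^2.$$

This is negative definite for large $\gamma$. ∎

### D. An interpretation of the results

The two unknown maps meet in the product $\nabla V^\top B\kappa$. On an ellipsoid, each is a structured linear map plus a remainder orthogonal to all linear maps. One remainder alone averages to zero, whereas two can correlate and dissipate energy.

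For separable $V$, the variable $p=\frac12\nabla V$ makes one factor linear without spoiling the sparsity of the other. With overlapping cliques, this change of variables destroys sparsity, just as the inverse of a sparse matrix is usually dense.

*Remark 1.* The laws in Theorem 2 cannot be differentiable at the origin. Otherwise, by (4), the linearized law would solve Problem 2 with the same $V$, contrary to Theorem 1(a).

## V. Examples

Both examples are analytic. We do not compute thresholds for the parameters $\mu$, $\varepsilon$, and $g$.

### A. A three-state core

Consider

$$\dot r=p,\qquad \dot p=\sigma-r,\qquad \dot\sigma=p+\mu(r-v), \tag{6}$$

and put $q=r-p/\mu$. Define

$$s(t)=0.9+0.8\cos(20\log|t|),\qquad S(t)=\int_0^ts(\tau)\,d\tau,\qquad k=S^{-1},\qquad \Lambda=e^{\pi/10}.$$

Since $0.1\le s\le1.7$, both $S$ and $k$ are increasing and globally Lipschitz. They are odd and commute with multiplication by $\Lambda$.

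For large $\mu$, the closed loop behaves like a mass on a spring whose force acts with a short lag. The lag adds energy when the spring is linear. For the non-monotone spring produced by $k$, it removes energy.

**Proposition 1.** No law $v=k_1\sigma+k_2r$ stabilizes (6). For all large $\mu$, condition (C2) holds with $U$ a sum of a $C^1$ function of $(\sigma,q)$ and a $C^1$ function of $(q,p)$. Condition (C3) also holds.

*Proof.* The linear closed loop has characteristic polynomial

$$\lambda^3+\mu k_1\lambda^2+\mu(k_1+k_2-1).$$

The coefficient of $\lambda$ vanishes, so the polynomial is not Hurwitz.

For (C3), take $R_0=\int_{S(x_0)}^\sigma(k(t)-x_0)\,dt$. Its gradient is $(S(x_0)-\sigma,\ k(\sigma)-x_0)$. We prove (C2) in four steps.

*Step 1: the limiting oscillator.* Put $z=(q,p)$ and

$$f(q)=q-S(q),\qquad \Gamma(q)=\int_0^q(1-s(t))^2dt.$$

Using $|\int_0^q\cos(\nu\log|t|)\,dt|\le|q|/\nu$ for $\nu=20$ and $\nu=40$, we obtain

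$$0.06\le f(q)/q\le0.14,\qquad \Gamma(q)/q\ge0.3\qquad(q\ne0). \tag{7}$$

The oscillator $\dot q=p$, $\dot p=-f(q)$ conserves $H(z)=p^2/2+\int_0^qf$, which is comparable to $|z|^2$. Its nonzero orbits are closed, with angular speed between $0.06$ and $1$. Let $\mathcal D=p\,\partial_q-f(q)\partial_p$ denote differentiation along them, and define

$$m(z)=f(q)^2-(1-s(q))^2p^2.$$

For $q\ne0$ we have $m+\mathcal D(p\Gamma)=f(f-\Gamma)\le-0.009q^2$. The function $p\Gamma$ is locally Lipschitz. Integrating over one period therefore gives

$$\oint m\,dt\le-c_0H \tag{8}$$

on every orbit, with a common constant $c_0>0$.

*Step 2: the term on the edge $\{\sigma,q\}$.* Define

$$\omega_0=\frac{s}{2-s},\qquad G(\tau,q)=\omega_0\Big(\sqrt{(\tau^2+q^2)/2}\Big)(\tau-q),\qquad R(\sigma,q)=\int_{S(q)}^\sigma G(k(t),q)\,dt,$$

with $G(0,0)=0$. We have $1/19\le\omega_0\le17/3$. The function $G$ is smooth off the origin and has a bounded gradient. Since $G(q,q)=0$,

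$$\partial_\sigma R=G(k(\sigma),q),\qquad \partial_qR=\int_{S(q)}^\sigma\partial_qG(k(t),q)\,dt.$$

Both derivatives are continuous, the second by dominated convergence. Thus $R$ is $C^1$. It is also $\Lambda$-quadratic and nonnegative, and it vanishes only when $\sigma=S(q)$.

Put $\rho=\mu(q-k(\sigma))$. We can write

$$\mu(\sigma-S(q))=-\bar s\rho,\qquad \mu\,\partial_\sigma R=-\omega\rho,\qquad \mu\,\partial_qR=\bar s\bar\omega\rho.$$

Here $\bar s$ is the mean of $s$ between $k(\sigma)$ and $q$. The number $\omega$ is the value of $\omega_0$ occurring in $G(k(\sigma),q)$. The number $\bar\omega$ is the mean of $-\partial_qG(k(t),q)$ over the interval of integration. All three are bounded independently of $\mu$, and they play no role when $\rho=0$.

Under $v=k(\sigma)$, system (6) becomes

$$\dot\sigma=\rho+2p,\qquad \dot p=-f(q)-(\bar s\rho+p)/\mu,\qquad \dot q=p-\dot p/\mu.$$

Let $W(z)$ be any $\Lambda$-quadratic $C^1$ function independent of $\mu$, and put $U=H+R+W/\mu$. Direct differentiation gives

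$$\mu\dot U=\Sigma+\mathcal DW+O\big((|z|^2+\rho^2)/\mu\big), \tag{9}$$

where

$$\Sigma=-\omega\rho^2-(2\omega+\bar s-\bar s\bar\omega)\rho p-p^2+f(q)^2.$$

Completing the square gives a constant $M$, independent of $\mu$ and $W$, such that

$$\Sigma\le-\rho^2/38+M|z|^2. \tag{10}$$

*Step 3: choice of $W$.* Let $\psi(z)\in[0,1]$ be a smooth function of the direction of $z$. Choose it equal to $1$ for $|q|\le\theta|p|$ and to $0$ for $|q|\ge2\theta|p|$. Then

$$\bar m=(1-\psi)m+\psi M|z|^2$$

is $\Lambda$-quadratic and smooth off the origin. Each orbit spends time $O(\theta)$ per period where $\psi\ne0$. By (8), we can fix $\theta>0$ such that $\oint\bar m\,dt\le-c_0H/2$ on every orbit.

Let $z(t)$ be the oscillator trajectory starting at $z$, and put

$$W_0(z)=\int_0^T(1-t/T)\,\bar m(z(t))\,dt.$$

This function is $\Lambda$-quadratic and locally Lipschitz. Its derivative along the oscillator is continuous and satisfies

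$$\bar m+\mathcal DW_0=\frac1T\int_0^T\bar m(z(t))\,dt.$$

The periods are bounded, so we can fix $T$ for which the right side is negative for all $z\ne0$.

Now let $W(z)=\int W_0(z-\delta|z|a)\varphi(a)\,da$. It is $\Lambda$-quadratic and smooth off the origin, hence $C^1$. On the annulus $1\le|z|\le\Lambda$, differentiation under the integral and the Lipschitz property of $f$ give

$$\mathcal DW(z)=\int(\mathcal DW_0)(z-\delta|z|a)\varphi(a)\,da+O(\delta).$$

Thus $\mathcal DW\to\mathcal DW_0$ uniformly there as $\delta\to0$. Fix $\delta$ such that $\bar m+\mathcal DW<0$ on the annulus.

*Step 4: large $\mu$.* The function $U$ is positive definite for large $\mu$. By (9) and (10), there is a constant $M'$ such that, for all large $\mu$, we have $\dot U<0$ whenever $|\rho|>M'|z|$. By scaling, it remains to treat $1\le|z|\le\Lambda$ with $\rho$ bounded.

Where $|q|\ge\theta|p|$, the variable $q$ stays away from zero and $k(\sigma)=q+O(1/\mu)$. Hence $\bar s\to s(q)$ and $\omega,\bar\omega\to\omega_0(q)$ uniformly as $\mu\to\infty$. Since $(2-s)\omega_0=s$, we get

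$$\Sigma=-\omega_0\rho^2-2s\rho p-p^2+f^2+o(1)\le s(2-s)p^2-p^2+f^2+o(1)=m+o(1).$$

Together with (10), this gives $\Sigma\le\bar m+o(1)$ on the whole annulus. By (9) and Step 3, $\dot U<0$ for all large $\mu$. ∎

### B. A four-state core

Let $\xi,\eta\in\mathbb R^2$, $F=-\mathrm{diag}(1,2)$, $\mathbf 1=(1,1)^\top$, and $c=(-4,8)^\top$. Consider

$$\dot\xi_1=\xi_2,\qquad \dot\xi_2=-\xi_1+v,\qquad \dot\eta=F\eta+\mathbf 1v,\qquad \sigma=\xi_1+c^\top\eta. \tag{11}$$

The coordinates assigned to the vertices are given by the orthogonal transformation

$$\chi=\frac19\begin{bmatrix}1&0&-4&8\\0&1&-8&-4\\4&8&1&0\\-8&4&0&1\end{bmatrix}\begin{bmatrix}\xi\\\eta\end{bmatrix}.$$

In particular, $\sigma=9\chi_1$.

The $\eta$-subsystem feeds energy to the oscillator at frequency $1$ and removes energy at frequencies $2,3,\dots$. We use a rectifier, which converts the fundamental frequency into even harmonics.

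**Proposition 2.** No law $v=k_1\sigma$ stabilizes (11). Fix any tree on $\chi_1,\dots,\chi_4$. For all small $\varepsilon>0$, conditions (C2) and (C3) hold with $k(\sigma)=\varepsilon|\sigma|$, and $U$ is a sum of $C^1$ functions of the edges of the tree. The gradients of $U-|\chi|^2$ and $R_0-x_0^2$ have Lipschitz constants $O(\varepsilon)$.

*Proof.* The linear closed loop has characteristic polynomial $\alpha-k_1\beta$, where

$$\alpha=\lambda^4+3\lambda^3+3\lambda^2+3\lambda+2,\qquad \beta=4\lambda^3+\lambda^2+7\lambda+2. \tag{12}$$

Write it as $\lambda^4+a_3\lambda^3+a_2\lambda^2+a_1\lambda+a_0$. The Hurwitz criterion requires both

$$a_3=3-4k_1>0,\qquad a_3a_2a_1-a_1^2-a_3^2a_0=4k_1^2(k_1-3)>0,$$

which is impossible.

We also record that $\beta$ has a root with positive real part. Indeed, $\beta(-1/4)>0$, so $\beta$ has a real root below $-1/4$, while its three roots sum to $-1/4$.

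For (C3), take

$$R_0=\Big(x_0-\frac{\varepsilon}{\sqrt{1+\varepsilon^2}}\sqrt{x_0^2+\sigma^2}\Big)^2.$$

The expression in parentheses vanishes exactly when $x_0=\varepsilon|\sigma|$, and its $x_0$-derivative is positive off the origin.

Call a function on $\mathbb R^2$ *admissible* if it is smooth off the origin and positively homogeneous of degree two. Such a function has a globally Lipschitz gradient. Expanding the square therefore proves the bound on $R_0-x_0^2$. It remains to construct $U$.

*Step 1: edge functions that vanish on $\eta=0$.* On this plane, $\chi_j=\tau_j^\top\xi$ with pairwise linearly independent vectors $\tau_j\in\mathbb R^2$. For an edge $e=\{i,j\}$, define $\hat\xi_e$ by

$$\tau_i^\top\hat\xi_e=\chi_i,\qquad \tau_j^\top\hat\xi_e=\chi_j.$$

It depends only on the two coordinates of $e$, and it equals $\xi$ when $\eta=0$.

For adjacent edges $e=\{i,j\}$ and $e'=\{j,l\}$, the difference $\hat\xi_e-\hat\xi_{e'}$ is orthogonal to $\tau_j$ and vanishes when $\eta=0$. It therefore equals $d\,\nu^\top\eta$ for a unit vector $d$ and some $\nu\in\mathbb R^2$. The form $\nu^\top\eta$ involves only $\chi_i,\chi_j,\chi_l$, and it has nonzero coefficients on $\chi_i$ and $\chi_l$.

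The tree is a path or a star. In either case there are two such pairs $(e_a,e_a')$, $a=1,2$, where the second has an end vertex outside the first. The corresponding vectors $\nu_1,\nu_2$ are then independent. For admissible $w_1,w_2$, put

$$Y=\sum_{a=1}^2\big(w_a(\hat\xi_{e_a})-w_a(\hat\xi_{e'_a})\big).$$

On $\eta=0$ we have $\nabla_\xi Y=0$ and

$$\nabla_\eta Y=\Pi(\xi):=\sum_{a=1}^2\nu_a\,d_a^\top\nabla w_a(\xi). \tag{13}$$

*Step 2: these normal derivatives are dense.* Parametrize the unit circle by $\xi(t)=(\cos t,-\sin t)$, and let primes denote $d/dt$. We claim that the functions (13) are dense among the $2\pi$-periodic $C^1$ maps into $\mathbb R^2$, in the $C^1$ norm.

Since $\nu_1,\nu_2$ are independent, it suffices to treat $d^\top\nabla w$. By rotation we may take $d=(1,0)^\top$. On the circle this derivative is $2w\cos t-w'\sin t$. For $w=e^{\mathrm ijt}$ it equals

$$(1-j/2)e^{\mathrm i(j+1)t}+(1+j/2)e^{\mathrm i(j-1)t}.$$

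Suppose that a continuous linear functional on $C^1$ annihilates these functions. Let $b_j$ be its value at $e^{\mathrm ijt}$. Then $b_j=O(|j|)$ and $(j-2)b_{j+1}=(j+2)b_{j-1}$.

For $j\ge2$, the ratio $b_j/(j^2-1)$ is unchanged when $j$ increases by $2$. It tends to zero, so $b_j=0$. The same argument applies for $j\le-2$. The recurrence at $j=\pm2$ and $j=1$ then gives $b_{\pm1}=b_0=0$. The functional vanishes, and the claim follows from the Hahn–Banach theorem.

*Step 3: expansion of $\dot U$.* With a further admissible function $w_0$, put

$$U=|\xi|^2+|\eta|^2-\varepsilon\sigma|\sigma|+\varepsilon Y+\varepsilon^2w_0(\hat\xi_{e_1}).$$

The functions $w_0,w_1,w_2$ will not depend on $\varepsilon$. Hence $U$ has the required structure and Lipschitz bound, and it is positive definite for small $\varepsilon$.

Under $v=\varepsilon|\sigma|$, the first three terms have total derivative $2(\eta-cv)^\top(F\eta+\mathbf 1v)$. Moreover, $|\nabla_\xi Y|=O(|\eta|)$ and $|\nabla_\eta Y|=O(|\chi|)$. Therefore

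$$\dot U\le-2|\eta|^2+O(\varepsilon|\eta||\chi|+\varepsilon^2|\chi|^2).$$

By homogeneity, only the points $\xi=\xi(t)$, $\eta=\varepsilon\zeta$ with $\zeta$ in a fixed bounded set remain to be checked. The function $Y$ is smooth near these points. Put $h(t)=|\cos t|$. Taylor expansion gives, uniformly,

$$\varepsilon^{-2}\dot U=E_\Pi(t,\zeta)+w_0'(t)+O(\varepsilon), \tag{14}$$

where

$$E_\Pi(t,\zeta)=(2\zeta-2ch+\Pi)^\top(F\zeta+\mathbf 1h)+\Pi'^\top\zeta.$$

*Step 4: choice of the corrections.* The function $E_\Pi$ is quadratic in $\zeta$, with Hessian $4F\prec O$. Its maximum $m_\Pi(t)$ over $\zeta$ is continuous in $t$. In the uniform norm, it depends continuously on $\Pi\in C^1$.

Since $F$ has no imaginary eigenvalue, there are periodic $C^1$ solutions of

$$\zeta_*'=F\zeta_*+\mathbf 1h,\qquad \Pi_*'+F\Pi_*=-2\zeta_*'-2F(\zeta_*-ch).$$

The second equation says that $\zeta_*$ maximizes $E_{\Pi_*}$. Consequently,

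$$m_{\Pi_*}=\big(|\zeta_*|^2+\Pi_*^\top\zeta_*\big)'-2h\,c^\top\zeta_*'.$$

The transfer function from $h$ to $c^\top\zeta_*'$ is $4\lambda^2/((\lambda+1)(\lambda+2))$. Let $h_j$ be the Fourier coefficients of $h$. Parseval's identity gives

$$\frac1{2\pi}\int_0^{2\pi}m_{\Pi_*}\,dt=-8\sum_{j\in\mathbb Z}\frac{j^2(j^2-2)}{(j^2+1)(j^2+4)}|h_j|^2<0, \tag{15}$$

because $h_{\pm1}=0$ and $h_{\pm2}\ne0$.

By Step 2, choose $w_1,w_2$ such that $m_\Pi$ still has a negative mean. Approximate the zero-mean part of $-m_\Pi$ uniformly by the derivative of a trigonometric polynomial. This gives an admissible $w_0$ with $m_\Pi+w_0'<0$ on the circle. By (14), $\dot U<0$ for all small $\varepsilon$. ∎

## VI. Conclusion

This study examined the cost of restricting distributed designs to linear gains and sparse quadratic Lyapunov functions. Removing either restriction alone brings no improvement. The block-diagonal LMI is feasible whenever any continuous static distributed law has a separable $C^1$ Lyapunov function. Removing both restrictions enlarges the class of certifiably stabilizable plants on every incomplete connected network with at least seven states. We have not determined whether the five exceptional graphs with scalar nodes are lossless. The smallest of them is the three-node path.

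## References

[1] Y. Watanabe, S. Fushimi, and K. Sakurama, "Convex reformulation of LMI-based distributed controller design with a class of non-block-diagonal Lyapunov functions," arXiv:2404.04576, 2024.

[2] S. Fushimi, Y. Watanabe, and K. Sakurama, "Design of distributed controller for discrete-time systems via the integration of extended LMI and clique-wise decomposition," arXiv:2409.07666, 2024.

[3] K. Sakurama, S. Azuma, and T. Sugie, "Distributed controllers for multi-agent coordination via gradient-flow approach," *IEEE Trans. Autom. Control*, vol. 60, no. 6, 2015.

[4] A. Sootla, Y. Zheng, and A. Papachristodoulou, "On the existence of block-diagonal solutions to Lyapunov and $\mathcal H_\infty$ Riccati inequalities," arXiv:1910.02469, 2019.

[5] L. Furieri, Y. Zheng, A. Papachristodoulou, and M. Kamgarpour, "On separable quadratic Lyapunov functions for convex design of distributed controllers," arXiv:1903.04096, 2019.

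[6] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821, 2026.

[7] H. Stein Shiromoto, M. Revay, and I. R. Manchester, "Distributed nonlinear control design using separable control contraction metrics," arXiv:1810.04794, 2018.

[8] L. Grüne and M. Sperl, "Examples for separable control Lyapunov functions and their neural network approximation," *IFAC-PapersOnLine*, vol. 56, no. 1, 2023.

[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[10] T. Başar, "On the optimality of nonlinear designs in the control of linear decentralized systems," *IEEE Trans. Autom. Control*, vol. 21, no. 5, p. 797, 1976.

[11] V. Carmona, E. Freire, E. Ponce, and F. Torres, "The continuous matching of two stable linear systems can be unstable," *Discrete Contin. Dyn. Syst.*, vol. 16, no. 3, 2006.

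[12] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, no. 3, 1962.

[13] A. Gattami, B. M. Bernhardsson, and A. Rantzer, "Robust team decision theory," *IEEE Trans. Autom. Control*, vol. 57, no. 3, 2012.

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

## Appendix

### A. Proof of Lemma 1

If the graph has a triangle, extend it to a maximal clique. The graph is connected and incomplete, so some outside vertex has a neighbor in this clique. By maximality, it also has a non-neighbor there. This gives (ii).

Now suppose that there is no triangle and that (i) fails. A shortest odd cycle would be induced and have length at least five, so it would contain (i). Hence the graph is bipartite. Shortest paths are induced, so all distances are at most two. Vertices on opposite sides are therefore adjacent, and the graph is complete bipartite. It is neither complete nor exceptional, so one side has at least four vertices. This gives (iii). ∎

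### B. Proof of Lemma 2

Let $M(J)$ be the symmetric matrix of the form $a\mapsto\Theta(a,Ja)$. Since $\Theta$ is convex in its second argument, the open set

$$\{X=X^\top:X\succ M(J)\text{ for some }J\in\mathcal L\}$$

is convex. If the conclusion fails, this set excludes $O$. Separation then gives a nonzero $Y\succeq O$ with $\mathrm{tr}(YM(J))\ge0$ for all $J\in\mathcal L$.

Write $Y=LL^\top$, where $L$ has full column rank $d$. Scale $Y$ so that $L$ maps the closed unit ball of $\mathbb R^d$ into $\Omega$. Let $\theta$ be uniformly distributed on the unit sphere of $\mathbb R^d$. The points $L\theta$ form a compact subset of $\Omega\setminus\{0\}$. Jensen's inequality, boundedness of $f$, and (ii) give

$$\Theta(L\theta,f_\delta(L\theta))\le\int\Theta\big(L\theta-\delta a,f(L\theta-\delta a)\big)\varphi(a)\,da+O(\delta)<0$$

for small $\delta$, uniformly in $\theta$. Fix such a $\delta$.

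Let $J$ be the mean of the Jacobian $Df_\delta(La)$ over $|a|\le1$. By (i), $J\in\mathcal L$. The divergence theorem gives

$$\mathbb E[f_\delta(L\theta)\theta^\top]=JL/d=\mathbb E[JL\theta\theta^\top].$$

Thus the remainder $e=f_\delta(L\theta)-JL\theta$ satisfies $\mathbb E[e\theta^\top]=0$. All cross terms between $e$ and $\theta$ have mean zero, and so

$$\mathbb E\,\Theta(L\theta,f_\delta(L\theta))=\mathrm{tr}(YM(J))/d+\mathbb E\,\Theta(0,e)\ge0.$$

This is a contradiction. ∎

### C. Proof of Lemma 3

We first record a fact about any plant with $B=e_0e_0^\top$, where $e_0$ selects $x_0$. Let $*$ denote the other coordinates. Then

$$\mathcal K_{\mathcal S}\ne\emptyset\ \Longrightarrow\ A_{**}+A_{*0}\ell^\top\text{ is Hurwitz for some }\ell\text{ supported on the neighbors of }0. \tag{16}$$

To see this, let $(K,P)$ solve Problem 1. Put $\ell^\top=-P_{0*}/P_{00}$, which has the stated support, and $\bar P=P_{**}-P_{*0}P_{0*}/P_{00}\succ O$. On the subspace $x_0=\ell^\top x_*$, we have $(Px)_0=0$ and $(Px)_*=\bar Px_*$. Restricting the Lyapunov inequality to this subspace gives $\mathrm{He}(\bar P(A_{**}+A_{*0}\ell^\top))\prec O$. This proves (16).

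(a) The matrix in (16) is block triangular, with a diagonal block of the form in (C1). Hence $\mathcal K_{\mathcal S}=\emptyset$.

The function $V$ is clique-wise, positive definite, and $\Lambda$-quadratic. The only nonzero entry of $\kappa$ is $-g\,\partial R_0/\partial x_0$, so $\kappa$ is distributed and globally Lipschitz. We have

$$\dot V=\nabla V^\top Ax-g(\partial R_0/\partial x_0)^2.$$

Where $\partial R_0/\partial x_0=0$, condition (C3) gives $x_0=k(\sigma)$ and $\nabla R_0=0$. At every such $x\ne0$, condition (C2) gives $\nabla V^\top Ax<0$. By compactness, $\dot V<0$ on $1\le|x|\le\Lambda$ for all large $g$. Scaling by powers of $\Lambda$ yields (4).

(b) For $K\in\mathcal S$, the matrix $A+BK$ is block triangular, with a diagonal block of the form in (C1). It is therefore not Hurwitz. On the other hand, take $u_0=k(\sigma)$ and $V=U+x_0^2+\sum_jx_j^2$. Then $\dot V<0$ for $x\ne0$ by (C2), and scaling again yields (4). ∎
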